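\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\title[Influence indexes and Reed--Muller codes]{Reconstructing random sparse Boolean functions from influence indexes, and Reed--Muller codes of high rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\nk}{\binom{n}{\leqslant k}}

\begin{document}

\begin{abstract}
For nondegenerate weights, a pseudo-Boolean function of $n$ variables is determined by its mean and the weighted Banzhaf influences of all coalitions. We ask how large the coalitions must be for a random Boolean function with about $2^{\alpha n}$ true points, where $0<\alpha<1$ is fixed. Let $\gamma<1/2$ be the number whose binary entropy is $\alpha$. We show that, for all nondegenerate weights, the mean and the exact influences of the coalitions of size at most $\gamma n+O(n/\log n)$ determine the function with high probability, and that $\gamma$ cannot be lowered when all the variables have the same weight. We derive this from a result on Reed--Muller codes of high rate. When $k/n$ stays in a compact subinterval of $\left]0,1/2\right[$, the code whose parity checks are the monomials of degree at most $k$ corrects $2^{-O(n/\log n)}\nk$ random errors under maximum likelihood decoding. This attains the exponent of Shannon's bound. The main tool is an entropy inequality, which says that a random vector over $\F$ of small entropy whose distribution is invariant under an irreducible group has almost maximal doubling.
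\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\{0,1\}^n\to\R$ be a pseudo-Boolean function, let $N=\{1,\ldots,n\}$, and let $\p\in\left]0,1\right[^n$. The \emph{weighted Banzhaf influence index} of a coalition $S\subseteq N$ is the expected change of $f$ when the variables in $S$ pass together from zero to one, each other variable $x_i$ being equal to one with probability $p_i$, independently. In symbols,
$$
\Phi_{\mathrm{B},\p}(f,S) ~=~ \sum_{T\subseteq N\setminus S}~\prod_{i\in T}p_i\prod_{i\in N\setminus(S\cup T)}(1-p_i)\,\big(f(T\cup S)-f(T)\big)\, .\footnote{A vector $\bfx\in\{0,1\}^n$ stands also for the set $\{i:x_i=1\}$, whose size is denoted by $|\bfx|$. All logarithms and entropies are in base $2$.}
$$
When every $p_i$ is $1/2$ we write $\Phi_{\mathrm{B}}$. For nondecreasing Boolean functions, $\Phi_{\mathrm{B}}$ is the influence of Ben-Or and Linial \cite{BenLin90}. Marichal and Mathonet \cite{MarMat14} obtained $\Phi_{\mathrm{B},\p}$ from a least squares problem and asked how much of $f$ it retains. They proved that for generic weights, which they call nondegenerate, the mean of $f$ and the influences of all coalitions determine $f$, whereas the non-weighted influences determine only its odd part.

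For real-valued functions no nonempty coalition can be left out. For Boolean functions, small coalitions may be enough. Chow's theorem \cite{Cho61} shows that the mean and the influences of single variables identify a threshold function. For a uniformly random Boolean function, the Fourier coefficients of degree up to about $n/2$ suffice (see \cite{Che26}, and \cite{Ant26,How27} for related recent work).

Consider now a sparse Boolean function, whose true points form a random set of about $m=2^{\alpha n}$ vectors, with $0<\alpha<1$. The coalitions of size at most $k$ provide $\nk=\sum_{j\leqslant k}\binom{n}{j}$ numbers. Counting suggests that reconstruction becomes possible when $\nk$ passes $m$, that is, at $k\approx\gamma n$, where $\gamma<1/2$ has binary entropy $\alpha$. The classical algebraic method needs twice this size. It recovers a set from its moments of order $2r+1$ when its points are linearly independent as functionals on the polynomials of degree $r$, which forces $m\leqslant\binom{n}{\leqslant r}$.

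Modulo $2$, this is an open question of Abbe, Shpilka, and Wigderson \cite{AbbShpWig15}: how many random errors does a Reed--Muller code of high rate correct? If the parity checks are the monomials of degree at most $k$, then Shannon's bound allows at most about $\nk$ errors. The method just described is limited to $\binom{n}{\leqslant k/2}$ errors (see \cite{AbbShpWig15,SapShpVol17}, and \cite{BhaHarSapSri22,Luh26} for the independence problem). Estimates of the weight distribution \cite{Sam20,SbeShp20} give another approach, but the Bhattacharyya bound cannot go beyond $O\big(2^{-n}\nk^2\big)$ errors. Both limits miss the exponent when $k/n$ tends to a point of $\left]0,1/2\right[$. Reed--Muller codes of \emph{constant} rate are known to achieve capacity \cite{AbbSan23,ReePfi24}, but this corresponds to $k=n/2+O(\sqrt{n})$. To our knowledge, the correct exponent was not known for any limit of $k/n$ in $\left]0,1/2\right[$.

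In this paper we determine this exponent. When $k/n$ stays in a compact subinterval of $\left]0,1/2\right[$, the code corrects $2^{-O(n/\log n)}\nk$ random errors. We deduce that, for fixed $\alpha$ and all nondegenerate weights, the mean and the exact influences of the coalitions of size at most $\gamma n+O(n/\log n)$ determine the random sparse function with high probability. The constant $\gamma$ is optimal when $p_1=\cdots=p_n$. These are statements about information, and we give no efficient algorithm.

The proof builds on the work of Abbe, Sandon, Shashkov, and Viazovska \cite{AbbSanShaVia24} on codes of constant rate. Following Abbe and Ye \cite{AbbYe20}, they tracked the entropy of the parity checks degree by degree. They then combined the symmetry of the code with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao \cite{GowGreManTao25}, to show that adding two independent copies of such a block of checks increases its entropy. For sparse errors, a gain by a factor $1+c$ is not enough to reach every exponent, and we need the factor $2-o(1)$. Our new ingredient is an inequality that provides this factor. Its proof uses the four-variable argument of \cite{GowGreManTao25} inside an induction on the ratio of entropy to dimension.\footnote{As we recall it, a 2025 preprint of A.~Cohen derives from the ideas of \cite{GowGreManTao25} a structure theorem for subsets $A$ of $\F^n$ with $|A+A|\leqslant|A|^{2-\eta}$. That result is close in spirit to our inequality. We do not use it.}

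In Section 2 we relate influences to moments and syndromes and state the two main theorems. Section 3 is devoted to the entropy inequality. In Section 4 we prove the main theorems. We also show that the non-weighted influences, in spite of their degeneracy, determine the random function when $\alpha<1/2$, and that they fail to do so when $\alpha>1/2$. Section 5 contains an application to semicoherent systems and some remarks on what is left open.

\section{Influences, moments, and syndromes}

In this section we describe the information carried by the influences of small coalitions, and we state our results.

For $T\subseteq N$, let $u_T(\bfx)=\prod_{i\in T}x_i$. Given a weight function $w\colon\{0,1\}^n\to\left]0,\infty\right[$, consider the list of moments
$$
M_{w,k}(f) ~=~ \Big(\sum_{\bfx}w(\bfx)\,f(\bfx)\,u_T(\bfx)\Big)_{|T|\leqslant k}\, .
$$
By the normal equations, knowing $M_{w,k}(f)$ amounts to knowing the best approximation of $f$ of degree at most $k$ in the least squares sense with weight $w$.

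The weight function associated with $\p$ is $w(\bfx)=\prod_ip_i^{x_i}(1-p_i)^{1-x_i}$. For this weight, the weighted Banzhaf interaction index is
$$
I_{\mathrm{B},\p}(f,S) ~=~ \sum_{\bfx}w(\bfx)\,f(\bfx)\prod_{i\in S}\frac{x_i-p_i}{p_i(1-p_i)}\, ,
$$
and $I_{\mathrm{B},\p}(f,\varnothing)$ is the mean of $f$. By \cite[Proposition~3.3]{MarMat14} we have
\begin{equation}\label{eq:PhiI}
\Phi_{\mathrm{B},\p}(f,S) ~=~ \sum_{T\subseteq S}c_T\, I_{\mathrm{B},\p}(f,T)\, ,\qquad c_T ~=~ \prod_{i\in T}(1-p_i)-\prod_{i\in T}(-p_i)\, .
\end{equation}
The tuple $\p$ is \emph{nondegenerate} if $c_T\neq 0$ for every nonempty $T$. This holds, for instance, when $p_1=\cdots=p_n\neq 1/2$. We denote by $\mathcal{D}_{\p,k}(f)$ the list formed by the mean of $f$ and the influences $\Phi_{\mathrm{B},\p}(f,S)$ with $|S|\leqslant k$.

\begin{proposition}\label{prop:equiv}
Let $w$ be the weight function associated with $\p$. Then $M_{w,k}(f)$ determines $\mathcal{D}_{\p,k}(f)$. The converse holds if $\p$ is nondegenerate.
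\end{proposition}

\begin{proof}
The products $\prod_{i\in S}(x_i-p_i)$ with $|S|\leqslant k$ span the same space as the $u_T$ with $|T|\leqslant k$. Hence $M_{w,k}(f)$ is equivalent to the list of the $I_{\mathrm{B},\p}(f,S)$ with $|S|\leqslant k$. Both statements now follow from (\ref{eq:PhiI}) and M\"obius inversion.
\end{proof}

We write $H$ for Shannon entropy, $I(\,\cdot\,;\,\cdot\,)$ for mutual information, and $H_2$ for the binary entropy function. A random object $X$ can be \emph{reconstructed} from $Z$ with error probability $\varepsilon$ if there is a map $\Psi$, which may depend on their joint distribution, such that $\Pr(\Psi(Z)\neq X)\leqslant\varepsilon$. Choosing the most likely value achieves $\varepsilon=H(X\mid Z)$. Indeed, if the largest probability in a distribution is $q$, then $1-q\leqslant\log(1/q)$, and $\log(1/q)$ is at most the entropy.

We say that a random Boolean function has \emph{density} $\rho$ if its $2^n$ values are independent and each equals one with probability $\rho$. It has \emph{density at most} $\rho$ if its values are independent and each equals one with some probability at most $\rho$.

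\begin{theorem}\label{thm:main}
Let $0<\alpha<1$, let $\gamma\in\left]0,1/2\right[$ satisfy $H_2(\gamma)=\alpha$, and set $\rho=2^{(\alpha-1)n}$. There is a constant $C$, depending only on $\alpha$, such that the following statements hold for $n$ large enough in terms of $\alpha$.
\begin{enumerate}
\item[(a)] Let $f$ have density at most $\rho$ and let $k\geqslant\gamma n+Cn/\log n$. For every weight function $w$ we have $H(f\mid M_{w,k}(f))\leqslant 2^{-n}$. In particular, for every nondegenerate $\p$, the function $f$ can be reconstructed from $\mathcal{D}_{\p,k}(f)$ with error probability $2^{-n}$.
\item[(b)] Let $f$ have density $\rho$ and let $k\leqslant\gamma n-C\log n$. If $w(\bfx)$ depends only on $|\bfx|$, then every map recovers $f$ from $M_{w,k}(f)$ with probability $o(1)$. The same is true of $\mathcal{D}_{\p,k}(f)$ when $p_1=\cdots=p_n$.
\end{enumerate}
\end{theorem}

Some restriction on the weights is needed in (b). If the $p_i$ are algebraically independent, then the exact mean alone determines every Boolean function.

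We will obtain (a) by reducing the moments modulo $2$. The \emph{syndrome of order $k$} of a function $e\colon\{0,1\}^n\to\F$ is
$$
\sigma_k(e) ~=~ \Big(\sum_{\bfx}e(\bfx)\,u_T(\bfx)\Big)_{|T|\leqslant k}\, ,
$$
computed in $\F$. The kernel of $\sigma_k$ is the Reed--Muller code of length $2^n$ and degree $n-k-1$, which has $\nk$ parity checks (see \cite[Chapter~13]{MacSlo77}). Decoding this code on the binary symmetric channel with crossover probability $\rho$ is the same as reconstructing an error $e$ of density $\rho$ from $\sigma_k(e)$. We have $H(e)=2^nH_2(\rho)$, and Shannon's bound reads $H(e\mid\sigma_k(e))\geqslant H(e)-\nk$.

\begin{theorem}\label{thm:RM}
Fix $\theta\in\left]0,1/4\right[$. Let $\theta n\leqslant k\leqslant(1/2-\theta)n$, let $e$ have density $\rho\in\left]0,1/2\right]$, and assume that $n$ is large enough in terms of $\theta$.
\begin{enumerate}
\item[(a)] There is a constant $C=C(\theta)$ such that
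$$
H(e)\leqslant 2^{-Cn/\log n}\nk\quad\Longrightarrow\quad H(e\mid\sigma_k(e))\leqslant 2^{-2n}.
$$
In this case maximum likelihood decoding has block error probability at most $2^{-2n}$.
\item[(b)] For every $\varepsilon>0$ there is a constant $K=K(\theta,\varepsilon)$ such that
$$
H(e)\leqslant\frac{1}{K}\nk\quad\Longrightarrow\quad H(e\mid\sigma_k(e))\leqslant\varepsilon\, H(e)\, .
$$
\end{enumerate}
\end{theorem}

If the expected number of errors $m=\rho\,2^n$ is at least one, then $m\leqslant H(e)\leqslant(n+2)m$. Thus (a) says that the code corrects $2^{-O(n/\log n)}\nk$ random errors. Statement (b) says that the syndrome already holds almost all the information in $e$ at a constant factor from Shannon's bound.

\section{Sums of invariant random vectors}

In this section $W$ is a vector space of dimension $d\geqslant 1$ over $\F$, and $G$ is a subgroup of $\mathrm{GL}(W)$ that leaves no subspace invariant other than $\{0\}$ and $W$. All random variables take finitely many values.

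\begin{definition}
A \emph{pair} $\bU=(U,Y)$ consists of a random vector $U$ in $W$ and a random variable $Y$ with values in a finite set $\mathcal{Y}$. It is \emph{invariant} if, for every $g\in G$, there are a permutation $\tau$ of $\mathcal{Y}$ and a map $\varphi\colon\mathcal{Y}\to W$ such that $(gU+\varphi(Y),\tau(Y))$ is distributed as $(U,Y)$.
\end{definition}

Let $(U_i,Y_i)$, $i=1,\ldots,4$, be independent copies of $\bU$. We set $h(\bU)=H(U\mid Y)$ and
\begin{equation}\label{eq:s}
s(\bU) ~=~ H(U_1\mid U_1+U_2,Y_1,Y_2) ~=~ 2h(\bU)-H(U_1+U_2\mid Y_1,Y_2)\, .
\end{equation}
So $s(\bU)$ is the information lost by adding two copies, and $0\leqslant s(\bU)\leqslant h(\bU)$. Equality on the right holds when $U$ is uniform on a fixed subspace. The next theorem shows that invariant pairs of small entropy are at the other extreme.

\begin{theorem}\label{thm:sum}
Let $j\geqslant 1$ be an integer. Every invariant pair $\bU$ with $h(\bU)\leqslant 4^{-j}d$ satisfies
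$$
s(\bU) ~\leqslant~ \frac{600}{j}\, h(\bU)\, .
$$
In particular, if $0<\eta\leqslant 1$ and $h(\bU)\leqslant 2^{-2400/\eta}d$, then $s(\bU)\leqslant\eta\, h(\bU)$.
\end{theorem}

To prove it we need the \emph{Ruzsa distance} between two random vectors in $W$,
$$
D[X;X'] ~=~ H(X+X')-\tfrac12H(X)-\tfrac12H(X')\, ,
$$
where the sum is formed with independent copies. It satisfies the triangle inequality and the bound $|H(X)-H(X')|\leqslant 2D[X;X']$ (see \cite{GowGreManTao25,Tao10}). Let $\xi_V$ denote a uniform random vector in a subspace $V$. Then
\begin{equation}\label{eq:DV}
D[\xi_V;\xi_{V'}] ~=~ \tfrac12\dim V+\tfrac12\dim V'-\dim(V\cap V')\, .
\end{equation}
The only deep result that we use is the following case of the entropy form of the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[{\cite[Theorem~1.8]{GowGreManTao25}}]\label{thm:PFR}
For every random vector $X$ in $W$ there is a subspace $V$ such that $D[X;\xi_V]\leqslant 6\,D[X;X]$.
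\end{theorem}

The group enters through the next lemma, whose proof is the standard argument behind Harder--Narasimhan filtrations.

\begin{lemma}\label{lem:sub}
For all subspaces $A$ and $B$ of $W$, the average of $\dim(A\cap gB)$ over $g\in G$ is at most $(\dim A)(\dim B)/d$.
\end{lemma}

\begin{proof}
Fix $B$ and denote this average by $\Theta(A)$. We have $\Theta(gA)=\Theta(A)$ for $g\in G$, and
$$
\Theta(A+A')+\Theta(A\cap A') ~\geqslant~ \Theta(A)+\Theta(A')\, ,
$$
since $(A+A')\cap gB$ contains $(A\cap gB)+(A'\cap gB)$. Let $c$ be the maximum of $\Theta(A)/\dim A$ over the nonzero subspaces. The displayed inequality shows that the subspaces with $\Theta(A)=c\dim A$ are closed under sums. The largest of them is nonzero and invariant under $G$, so it is $W$. Hence $c=\Theta(W)/d=(\dim B)/d$.
\end{proof}

We can now treat the pairs whose conditional distributions have small doubling. Given a pair $(F,Z)$, we write $F_z$ for $F$ conditioned on $Z=z$.

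\begin{lemma}\label{lem:near}
Let $\bF=(F,Z)$ be an invariant pair and let $\delta=\sum_z\Pr(Z=z)\,D[F_z;F_z]$. Then $s(\bF)\leqslant h(\bF)^2/d+48\,\delta$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:PFR}, choose subspaces $V_z$ such that the numbers $\delta_z=D[F_z;\xi_{V_z}]$ have mean at most $6\delta$. We have $|H(F_z)-\dim V_z|\leqslant 2\delta_z$. For $g\in G$ and independent $F_z$ and $F_{z'}$, the triangle inequality and (\ref{eq:DV}) give
\begin{eqnarray*}
H(F_z)+H(F_{z'})-H(F_z+gF_{z'}) &=& \tfrac12H(F_z)+\tfrac12H(F_{z'})-D[F_z;gF_{z'}]\\
&\leqslant& \dim(V_z\cap gV_{z'})+2\delta_z+2\delta_{z'}\, .
\end{eqnarray*}
Average over independent $z$ and $z'$ distributed as $Z$. By invariance, $gF_{z'}$ is distributed as a translate of $F_{\tau(z')}$, where $\tau$ preserves the distribution of $Z$. So the left-hand side has mean $s(\bF)$ for every $g$. Averaging over $g$ as well, we obtain from Lemma~\ref{lem:sub}
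$$
s(\bF) ~\leqslant~ v^2/d+24\,\delta\, ,
$$
where $v$ is the mean of $\dim V_z$. Finally, $v\leqslant h(\bF)+12\delta$, and both $v$ and $h(\bF)$ lie in $[0,d]$. Therefore $v^2/d\leqslant h(\bF)^2/d+24\,\delta$.
\end{proof}

Pairs of this kind are supplied by the entropic Balog--Szemer\'edi--Gowers lemma \cite{GowGreManTao25,Tao10}. We recall its short proof in Appendix~\ref{app:BSG}.

\begin{lemma}\label{lem:BSG}
Let $A$ and $B$ be random vectors in $W$, let $C=A+B$, and let $A_c$ be $A$ conditioned on $C=c$. Then
$$
\sum_c\Pr(C=c)\,D[A_c;A_c] ~\leqslant~ 3\,I(A;B)+2H(C)-H(A)-H(B)\, .
$$
\end{lemma}

With every pair $\bU$ we associate the pairs
$$
\bU^+ ~=~ \big(U_1+U_2,\,(Y_1,Y_2)\big)\quad\mbox{and}\quad\bU^- ~=~ \big(U_1,\,(U_1+U_2,Y_1,Y_2)\big)\, .
$$
They are invariant if $\bU$ is. More generally, the pair $(L_0,(L_1,\ldots,L_r,Y_1,\ldots,Y_4))$ is invariant whenever each $L_i$ is a sum of some of the $U_1,\ldots,U_4$. To see this, apply the same $g$, $\varphi$, and $\tau$ to all the copies. Each $L_i$ then becomes $gL_i$ plus a function of $(Y_1,\ldots,Y_4)$.

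We write $\bU^{+-}$ for $(\bU^+)^-$, and so on. We abbreviate $h(\bU)$, $s(\bU^+)$, $s(\bU^{+-})$, etc.\ to $h$, $s^+$, $s^{+-}$, etc. By (\ref{eq:s}),
\begin{equation}\label{eq:hpm}
h^-=s\quad\mbox{and}\quad h^++h^-=2h\, .
\end{equation}

\begin{proposition}\label{prop:four}
For every invariant pair $\bU$ there is a number $J\geqslant 0$ such that
\begin{equation}\label{eq:spm}
s^++s^- ~=~ 2s+J
\end{equation}
and
\begin{equation}\label{eq:end}
s^{+-} ~\leqslant~ (s^+)^2/d+146\,J\, .
\end{equation}
\end{proposition}

\begin{proof}
Set $Y^*=(Y_1,\ldots,Y_4)$, $Z=(U_1+U_2+U_3+U_4,\,Y^*)$, and
$$
X_1=U_1+U_2\, ,\qquad X_2=U_1+U_3\, ,\qquad X_3=U_2+U_3\, .
$$
Then $\bU^{+-}=(X_1,Z)$. Permuting the four copies, we see that the three entropies $H(X_i\mid Z)$ are equal to $s^+$, and that the three quantities $I(X_i;X_j\mid Z)$ with $i<j$ have a common value $J$.

Two independent copies of $\bU^-$ are obtained from the indices $\{1,2\}$ and $\{3,4\}$. Hence
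$$
s^- ~=~ H(U_1\mid U_1+U_3,\,U_1+U_2,\,U_3+U_4,\,Y^*) ~=~ H(U_1\mid X_1,X_2,Z)\, .
$$
By independence and the chain rule,
\begin{eqnarray*}
2s &=& H(U_1,U_2\mid U_1+U_3,\,U_2+U_4,\,Y^*) ~=~ H(X_1,U_1\mid X_2,Z)\\
&=& H(X_1\mid X_2,Z)+s^- ~=~ s^+-J+s^-,
\end{eqnarray*}
which is (\ref{eq:spm}).

Now consider the invariant pair $\bF=(X_1,(X_2,Z))$, for which $h(\bF)=s^+-J$. Since $X_1+X_3=X_2$, we may apply Lemma~\ref{lem:BSG} with $(A,B,C)=(X_1,X_3,X_2)$ conditionally on each value of $Z$. After averaging, the three entropy terms cancel. So the number $\delta$ of Lemma~\ref{lem:near} is at most $3J$, and
$$
s(\bF) ~\leqslant~ (s^+)^2/d+144\,J\, .
$$
Passing from $\bU^{+-}$ to $\bF$ lowers $h$ by $J$, and it cannot increase the last entropy in (\ref{eq:s}), because we condition on more variables. Thus $s^{+-}\leqslant s(\bF)+2J$, which gives (\ref{eq:end}).
\end{proof}

Proposition~\ref{prop:four} offers an alternative. If $J$ is large, then the total loss of $\bU^+$ and $\bU^-$ is noticeably larger than $2s$. If $J$ is small, then $\bU^{+-}$ loses almost nothing. In both cases the ratio $s/h$ must be smaller than the worst ratio among these derived pairs.

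\begin{proof}[Proof of Theorem~\ref{thm:sum}]
We use induction on $j$. The case $j=1$ holds because $s\leqslant h$. Assume the statement for $j$, set $R=600/j$, and let $\bU$ be an invariant pair with $h\leqslant 4^{-j-1}d$.

For any pair put $\Delta=Rh-s$. By (\ref{eq:hpm}), the pairs $\bU$, $\bU^{\pm}$, and $\bU^{+\pm}$ all have entropy at most $4^{-j}d$. By the induction hypothesis, $\Delta$ is nonnegative for each of them. Applying (\ref{eq:hpm}) and (\ref{eq:spm}) to $\bU$ and to $\bU^+$, we get
$$
\Delta^++\Delta^- ~=~ 2\Delta-J\quad\mbox{and}\quad\Delta^{++}+\Delta^{+-} ~\leqslant~ 2\Delta^+.
$$
Hence $J\leqslant 2\Delta$ and $\Delta^{+-}\leqslant 4\Delta$. Since $h^{+-}=s^+$, inequality (\ref{eq:end}) yields
$$
R\,s^+ ~=~ \Delta^{+-}+s^{+-} ~\leqslant~ (s^+)^2/d+296\,\Delta\, .
$$
Now $s^+/d\leqslant 2h/d\leqslant R/2$, so that $R\,s^+\leqslant 600\,\Delta$. Moreover, $s^-\leqslant h^-=s$, and so $s^+\geqslant s$ by (\ref{eq:spm}). It follows that $R\,s\leqslant 600\,(Rh-s)$, that is,
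$$
s ~\leqslant~ \frac{600\,R}{600+R}\, h ~=~ \frac{600}{j+1}\, h\, .
$$
This completes the induction. For the last statement take $j=\lceil 600/\eta\rceil\leqslant 1200/\eta$.
\end{proof}

\section{Reconstruction from syndromes and from influences}

We now apply Theorem~\ref{thm:sum} to the parity checks of a given degree. We then pass from syndromes to weighted and non-weighted influences. We use the standard estimates
\begin{equation}\label{eq:binom}
\binom{t}{j}\geqslant\frac{2^{tH_2(j/t)}}{\sqrt{2t}}\quad(0\leqslant j\leqslant t,~t\geqslant 1)\, ,\qquad\nk\leqslant 2^{nH_2(k/n)}\quad(k\leqslant n/2)
\end{equation}
(see \cite[Chapter~10]{MacSlo77}).

\subsection{Behavior of the syndromes}

Fix $\rho\in\left]0,1/2\right]$. For $t\geqslant 0$ let $e_t\colon\{0,1\}^t\to\F$ have density $\rho$, and for $j\geqslant 0$ set
$$
E_{t,j} ~=~ H(e_t\mid\sigma_j(e_t))\, .
$$
By M\"obius inversion, $E_{t,j}=0$ when $j\geqslant t$. For $1\leqslant j\leqslant t$ define the pair $\bU_{t,j}=(U,Y)$ by
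$$
U ~=~ \Big(\sum_{\bfx}e_t(\bfx)\,u_T(\bfx)\Big)_{|T|=j}\quad\mbox{and}\quad Y ~=~ \sigma_{j-1}(e_t)\, .
$$
We regard $U$ as a vector in the exterior power $W=\bigwedge^j\F^t$, which has dimension $\binom{t}{j}$ and a standard basis $(\epsilon_T)_{|T|=j}$. The next lemma collects facts that underlie \cite{AbbSanShaVia24,AbbYe20}.

\begin{lemma}\label{lem:layer}
Let $1\leqslant j\leqslant t$. The group $\mathrm{GL}_t(\F)$ acts irreducibly on $W$, and $\bU_{t,j}$ is invariant under this action. Moreover,
\begin{equation}\label{eq:rec}
h(\bU_{t,j}) ~\leqslant~ E_{t,j-1}\quad\mbox{and}\quad E_{t+1,j} ~=~ 2E_{t,j}+s(\bU_{t,j})\, .
\end{equation}
\end{lemma}

\begin{proof}
Irreducibility is clear if $j=t$, so let $j<t$. The transvection that adds the $a$th basis vector of $\F^t$ to the $b$th one acts on $W$ as $1+P_{ab}$. Here $P_{ab}$ sends $\epsilon_T$ to $\epsilon_{(T\setminus\{b\})\cup\{a\}}$ if $b\in T$ and $a\notin T$, and to zero otherwise. The product of the operators $P_{ba}P_{ab}$ over all $b\in T$ and $a\notin T$ is the coordinate projection onto $\epsilon_T$. So a nonzero invariant subspace contains some $\epsilon_T$. By permuting the coordinates, it contains all of them.

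Let $A\in\mathrm{GL}_t(\F)$. The function $e_t\circ A^{-1}$ is distributed as $e_t$, and its parity checks are the sums $\sum_{\bfx}e_t(\bfx)\,u_T(A\bfx)$. Composition with $A$ is an automorphism of the space of polynomial functions of degree at most $j-1$. For $|T|=j$, the function $u_T(A\bfx)$ equals $\sum_{|T'|=j}\det(A_{T,T'})\,u_{T'}(\bfx)$ plus terms of lower degree. Thus replacing $e_t$ by $e_t\circ A^{-1}$ changes $Y$ by an invertible linear map, and changes $U$ into $(\bigwedge^jA)U$ plus a function of $Y$. This proves invariance.

The inequality in (\ref{eq:rec}) holds because $U$ is a function of $e_t$. Finally, let $e'$ and $e''$ be the restrictions of $e_{t+1}$ to $x_{t+1}=0$ and $x_{t+1}=1$. They are independent copies of $e_t$, with associated pairs $(U',Y')$ and $(U'',Y'')$. The syndrome $\sigma_j(e_{t+1})$ consists of $\sigma_j(e')+\sigma_j(e'')$ and $\sigma_{j-1}(e'')$, so it is equivalent to $(U'+U'',Y',Y'')$. By the chain rule,
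$$
E_{t+1,j} ~=~ H(U'\mid U'+U'',Y',Y'')+H(e',e''\mid U',Y',U'',Y'')\, ,
$$
which is the equality in (\ref{eq:rec}).
\end{proof}

The following bound, valid for every $n\geqslant 1$, contains both parts of Theorem~\ref{thm:RM}.

\begin{proposition}\label{prop:decay}
Let $0<\gamma\leqslant 1/2$ and $0<\eta\leqslant 2^{-1/\gamma}$. Assume that
\begin{equation}\label{eq:hyp}
H(e_n) ~\leqslant~ \frac{2^{nH_2(\gamma)-2400/\eta}}{8\sqrt{n}}\, .
\end{equation}
Then $E_{n,k}\leqslant\eta^{k-\gamma n}\,H(e_n)$ for every $k\geqslant 0$.
\end{proposition}

\begin{proof}
Put $H_t^*=H(e_t)=2^tH_2(\rho)$. We show by induction on $t\leqslant n$ that
\begin{equation}\label{eq:ind}
E_{t,j} ~\leqslant~ \eta^{j-\gamma t}\,H_t^*\qquad\mbox{for every $j\geqslant 0$}\, .
\end{equation}
This is clear for $t=0$. Assume it for some $t<n$, and consider $E_{t+1,j}$. The required bound is trivial if $j\leqslant\gamma(t+1)$ or $j\geqslant t+1$. So we may assume that $\gamma t<j\leqslant t$.

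We first check that Theorem~\ref{thm:sum} applies to $\bU_{t,j}$. By concavity, for $\gamma\leqslant x\leqslant 1$ we have
$$
H_2(x) ~\geqslant~ H_2(\gamma)\,\frac{1-x}{1-\gamma} ~\geqslant~ H_2(\gamma)-2(x-\gamma)\, .
$$
Together with (\ref{eq:binom}), this gives
$$
\binom{t}{j} ~\geqslant~ \frac{2^{tH_2(\gamma)}\,4^{-(j-\gamma t)}}{2\sqrt{n}}\, .
$$
Since $H_2(\gamma)\leqslant 1$, assumption (\ref{eq:hyp}) implies $H_t^*\leqslant 2^{tH_2(\gamma)-2400/\eta}/(8\sqrt{n})$. Since $\eta\leqslant 1/4$, it follows from (\ref{eq:rec}) and (\ref{eq:ind}) that
$$
h(\bU_{t,j}) ~\leqslant~ \min\{1,\eta^{j-1-\gamma t}\}\,H_t^* ~\leqslant~ 4\cdot 4^{-(j-\gamma t)}\,H_t^* ~\leqslant~ 2^{-2400/\eta}\binom{t}{j}\, .
$$

Theorem~\ref{thm:sum} now gives $s(\bU_{t,j})\leqslant\eta\,E_{t,j-1}$. Using (\ref{eq:rec}), (\ref{eq:ind}), and $\eta^{-\gamma}\geqslant 2$, we obtain
$$
E_{t+1,j} ~\leqslant~ 2E_{t,j}+\eta\,E_{t,j-1} ~\leqslant~ 3\,\eta^{j-\gamma t}\,H_t^* ~\leqslant~ \eta^{j-\gamma(t+1)}\,H_{t+1}^*\, .
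$$
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RM}]
For (a), take $\eta=n^{-1/2}$ and $\gamma=k/n-6/\log n$. For large $n$ we have $\gamma\geqslant\theta/2$ and $\eta\leqslant 2^{-1/\gamma}$. By (\ref{eq:binom}) and the mean value theorem,
$$
nH_2(\gamma) ~\geqslant~ \log\nk-6\,H_2'(\theta/2)\,\frac{n}{\log n}\, .
$$
Hence (\ref{eq:hyp}) holds for large $n$ if $C=6H_2'(\theta/2)+1$. Proposition~\ref{prop:decay} gives $E_{n,k}\leqslant\eta^{6n/\log n}\,2^n=2^{-2n}$.

For (b), take $\eta=\min\{\varepsilon,2^{-2/\theta}\}$ and $\gamma=(k-1)/n\geqslant\theta/2$. In the given range of $k$, the sum $\nk$ is at most a constant depending on $\theta$ times $\binom{n}{k-1}$. By Stirling's formula it is therefore at most such a constant times $2^{nH_2(\gamma)}/\sqrt{n}$. Hence (\ref{eq:hyp}) holds for a suitable $K$, and $E_{n,k}\leqslant\eta\,H(e)$.
\end{proof}

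\subsection{Behavior of the weighted Banzhaf influence indexes}

From now on $\alpha$, $\gamma$, and $\rho=2^{(\alpha-1)n}$ are as in Theorem~\ref{thm:main}. We first put Theorem~\ref{thm:RM} in the form that we need.

\begin{lemma}\label{lem:dom}
There is a constant $C_1=C_1(\alpha)$ such that, for large $n$, we have $H(b\mid\sigma_k(b))\leqslant 2^{-2n}$ whenever $b$ has density at most $2\rho$ and $k\geqslant\gamma n+C_1n/\log n$.
\end{lemma}

\begin{proof}
Conditioning reduces entropy, so we may take $k=\lceil\gamma n+C_1n/\log n\rceil$. Choose $\theta$ such that $\theta<\gamma<1/2-\theta$, and let $e$ have density $2\rho$. For large $n$ we have $H(e)\leqslant 2(n+1)\,2^{\alpha n}$, while (\ref{eq:binom}) gives
$$
\log\nk ~\geqslant~ \alpha n+H_2'(1/2-\theta)\,C_1\,\frac{n}{\log n}-\log\sqrt{2n}\, .
$$
So Theorem~\ref{thm:RM}(a) applies to $e$ if $C_1$ is large enough.

Now let $q_{\bfx}=\Pr(b(\bfx)=1)$. Let $b'$ be independent of $b$, with independent values and $\Pr(b'(\bfx)=1)=(2\rho-q_{\bfx})/(1-2q_{\bfx})$. Then the sum $e=b+b'$ in $\F$ has density $2\rho$, and
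$$
H(b\mid\sigma_k(b)) ~=~ H(e\mid\sigma_k(e),b') ~\leqslant~ H(e\mid\sigma_k(e)) ~\leqslant~ 2^{-2n}.\qedhere
$$
\end{proof}

Real weights cannot be reduced modulo $2$ directly. The next proposition shows that the weighted moments nevertheless reveal the syndromes of successive pieces of $f$.

\begin{proposition}\label{prop:peel}
For every weight function $w$ there is a partition of $\{0,1\}^n$ into nonempty sets $B_1,\ldots,B_r$ with the following property. For every Boolean function $f$, every $k$, and every $i$, the syndrome $\sigma_k(f\,1_{B_i})$ is determined by $M_{w,k}(f)$ and the restriction of $f$ to $B_1\cup\cdots\cup B_{i-1}$.
\end{proposition}

\begin{proof}
Suppose that $B_1,\ldots,B_{i-1}$ have been chosen and that the complement $Q$ of their union is nonempty. The numbers $w(\bfx)$ with $\bfx\in Q$ generate a nonzero, finitely generated additive subgroup of $\R$. It is isomorphic to $\Z^{\ell}$ for some $\ell\geqslant 1$, so it admits a homomorphism $\pi$ onto $\F$. The set $B_i=\{\bfx\in Q:\pi(w(\bfx))=1\}$ is nonempty.

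The given data determine $\sum_{\bfx\in Q}w(\bfx)\,f(\bfx)\,u_T(\bfx)$ for $|T|\leqslant k$. Applying $\pi$ to this number, we obtain $\sum_{\bfx\in B_i}f(\bfx)\,u_T(\bfx)$ modulo $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=\max\{C_1+1,\,4/H_2'(\gamma)\}$. For (a), each function $f\,1_{B_i}$ has density at most $\rho$, and $r\leqslant 2^n$. By the chain rule, Proposition~\ref{prop:peel}, and Lemma~\ref{lem:dom},
$$
H(f\mid M_{w,k}(f)) ~\leqslant~ \sum_{i=1}^rH\big(f\,1_{B_i}\mid\sigma_k(f\,1_{B_i})\big) ~\leqslant~ 2^n\cdot 2^{-2n}.
$$
The statement on influences follows from Proposition~\ref{prop:equiv}.

For (b), inequality (\ref{eq:binom}) and the concavity of $H_2$ give $\nk\leqslant 2^{\alpha n}/n^4$. Since $w(\bfx)$ depends only on $|\bfx|$, the list $M_{w,k}(f)$ is determined by the integers
$$
\sum_{|\bfx|=\ell}f(\bfx)\,u_T(\bfx)\, ,\qquad 0\leqslant\ell\leqslant n,\quad|T|\leqslant k\, ,
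$$
each of which lies between $0$ and $2^n$. So it takes at most $2^L$ values, where $L=(n+1)^2\,2^{\alpha n}/n^4$, and any map recovers at most $2^L$ functions. Let $m=2^{\alpha n}$. With probability $1-o(1)$ the function $f$ has at least $m/2$ true points, and each such function has probability at most $\rho^{m/2}\leqslant 2^{-m/2}$. The probability of success is thus at most $o(1)+2^{L-m/2}=o(1)$. We conclude again by Proposition~\ref{prop:equiv}.
\end{proof}

\subsection{Behavior of the non-weighted Banzhaf influence indexes}

Let $\bar\bfx$ be the complement of $\bfx$ and set $f^{\circ}(\bfx)=f(\bfx)-f(\bar\bfx)$. The definition of $\Phi_{\mathrm{B}}$ gives
\begin{equation}\label{eq:odd}
2^{n-|S|}\,\Phi_{\mathrm{B}}(f,S) ~=~ \sum_{\bfx}f^{\circ}(\bfx)\,u_S(\bfx)\, .
\end{equation}
So the non-weighted influences see only $f^{\circ}$, which is the degeneracy found in \cite{MarMat14}. For very sparse functions it turns out to be harmless.

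\begin{proposition}\label{prop:odd}
Let $f$ have density $\rho=2^{(\alpha-1)n}$ and let $k\geqslant\gamma n+Cn/\log n$, with $C$ as in the proof of Theorem~\ref{thm:main}. Then $f^{\circ}$, and hence the influences of all coalitions, can be reconstructed with error probability $o(1)$ from the numbers $\Phi_{\mathrm{B}}(f,S)$ with $|S|\leqslant k$. If $\alpha<1/2$, the same is true of $f$. If $\alpha>1/2$, every map recovers $f$ from the non-weighted influences of all coalitions with probability $o(1)$.
\end{proposition}

\begin{proof}
The function $f^{\circ}$ is determined by its restriction $g$ to $x_n=1$. This is a function of $n-1$ variables with independent values in $\{-1,0,1\}$. Write $g=b_1-2b_2$, where $b_1=|g|$ and $b_2$ is the indicator of $g=-1$. Both have density at most $2\rho$.

Taking $S\ni n$ in (\ref{eq:odd}), we get the integers $\sum g\,u_T$ for $|T|\leqslant k-1$. Modulo $2$ they give $\sigma_{k-1}(b_1)$. Once $b_1$ is known, they also give $\sigma_{k-1}(b_2)$. Since $C\geqslant C_1+1$, Lemma~\ref{lem:dom} applies with $n-1$ and $k-1$ in place of $n$ and $k$. So the conditional entropy of $g$ is at most $2\cdot 2^{-2(n-1)}$, which proves the first statement.

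The expected number of pairs $\{\bfx,\bar\bfx\}$ on which $f$ is identically one is $2^{n-1}\rho^2$. If $\alpha<1/2$ this tends to zero, and then $f=\max\{f^{\circ},0\}$ with probability $1-o(1)$.

Let $\alpha>1/2$. With probability $1-o(1)$, the function $f^{\circ}$ vanishes on at least $2^{n-2}$ pairs. Given $f^{\circ}$, the function $f$ equals one on each of these pairs independently, with probability $\rho^2/(\rho^2+(1-\rho)^2)\in[\rho^2,1/2]$. So no guess succeeds with probability larger than $o(1)+(1-\rho^2)^{2^{n-2}}=o(1)$.
\end{proof}

\section{Application and final remarks}

We close with an application to monotone functions, a uniqueness statement, and a discussion of the limits of our results.

\subsection{An application to semicoherent systems}

Let $r=\lfloor n/2\rfloor$. Consider a system that works when more than $r$ of its $n$ components work and fails when fewer than $r$ do. Let each state with exactly $r$ working components be a working state with probability $\rho=2^{(\alpha-1)n}$, independently. The structure function $\phi$ is nondecreasing. So $\Phi_{\mathrm{B},\p}(\phi,S)$ is the probability that the components outside $S$ leave the state of the system undetermined.

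The function $\phi$ is the sum of a known function and a function of density at most $\rho$, and the indexes are linear. By Theorem~\ref{thm:main}(a), for nondegenerate $\p$, the reliability of the system and the influences of the sets of at most $\gamma n+O(n/\log n)$ components identify the system with high probability. For equal $p_i$, the proof of (b) applies with $m=\rho\binom{n}{r}\geqslant 2^{\alpha n}/(n+1)$, and shows that the size $\gamma n-C\log n$ is not enough.

\subsection{Uniqueness among all Boolean functions}

Take $w$ constant and let $f$ have density $\rho$. Boolean functions with the same moments have the same number of true points, and hence the same probability. So $H(f\mid M_{w,k}(f))$ is the expected logarithm of the number of Boolean functions that share the moments of $f$. For $k$ as in Theorem~\ref{thm:main}(a), it follows that with probability at least $1-2^{-n}$ no other Boolean function, sparse or not, has the same best approximation of degree $k$ as $f$.

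\subsection{Sharpness and open questions}

The order $1/j$ in Theorem~\ref{thm:sum} cannot be improved. Let $W=(\F^2)^r$, and let $G$ be generated by the permutations of the $r$ blocks and the action of $\mathrm{GL}_2(\F)$ on each block. This action is irreducible. Let $Y$ be constant and let the blocks of $U$ be independent, each being a uniform nonzero vector with probability $q$ and zero otherwise. As $q\to 0$ we have $h\sim rq\log(1/q)$. On the other hand, exchanging the two summands shows that each nonzero block of $U_1+U_2$ leaves at least one bit of uncertainty. So $s\geqslant 2rq(1-q)$, and $s/h$ is of order $1/\log(d/h)$.

This logarithm is the source of the factor $2^{-O(n/\log n)}$ in Theorem~\ref{thm:RM}(a). We have therefore obtained the exponent of Shannon's bound, but we have not shown that these codes achieve capacity in the strict sense, which would require a factor $1-o(1)$. Theorem~\ref{thm:RM} also leaves aside the range $k=o(n)$. Finally, we do not know whether reconstruction near the size $\gamma n$ can be carried out in time polynomial in $2^n$.

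\appendix
\section{Proof of Lemma~\ref{lem:BSG}}\label{app:BSG}

\begin{proof}[Proof of Lemma~\ref{lem:BSG}]
Let $(A',B')$ be a copy of $(A,B)$ with the same sum $C$, conditionally independent of $(A,B)$ given $C$. The left-hand side of the lemma equals $H(A+A'\mid C)-H(A\mid C)$. Set
$$
X ~=~ A+B' ~=~ A'+B ~=~ A+A'+C\, ,
$$
so that $H(A+A'\mid C)=H(X\mid C)\leqslant H(X)$. By submodularity,
$$
H(X) ~\leqslant~ H(X,A)+H(X,B)-H(X,A,B)\, .
$$
The entropies $H(X,A)=H(A,B')$ and $H(X,B)=H(A',B)$ are each at most $H(A)+H(B)$. Also,
$$
H(X,A,B) ~=~ H(A,B,A',B') ~=~ 2H(A,B)-H(C)\, .
$$
Hence $H(X)\leqslant H(C)+2I(A;B)$. It remains to subtract
$$
H(A\mid C) ~=~ H(A)+H(B)-I(A;B)-H(C)\, .\qedhere
$$
\end{proof}

\end{document}
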